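# Off-Policy Evaluation for Confounded POMDPs from Multi-Step Futures Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in finite POMDPs when the behavior policy acts on the hidden state. Nair and Jiang (2021) identify policy values in this setting under three conditions: futures have full rank, histories have full rank, and rewards distinguish all hidden states. We show that, for almost every behavior policy, the first condition alone suffices, imposed at a single time step. The hidden states must be recurrent, and the horizon must exceed a polynomial in the numbers of states and actions. The exceptional policies lie on one hypersurface that does not depend on the POMDP. Without recurrence, we prove an identification theorem that strictly generalizes theirs. We also give a spectral estimator that uses a single change of policy. Counterexamples show that none of the hypotheses of our main theorem can be deleted.

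## 1 Introduction

Off-policy evaluation asks for the value of an *evaluation policy* from trajectories logged under a different *behavior policy*. The logging agent often sees things that the log omits, as when a physician responds to unrecorded symptoms. Tennenholtz et al. (2020) model this by a Partially Observable Markov Decision Process (POMDP) whose behavior policy depends on the hidden state. They remove the confounding by using the previous and current observations as proxies for that state.

One observation is often too coarse to be a proxy. Nair and Jiang (2021) therefore replace the two observations by the whole history and the whole future. The future is affected by the current action, so the usual proxy argument fails. They recover identification by also assuming that every action has a reward whose probability differs across all hidden states. This excludes, for example, every problem with three or more states and deterministic binary rewards. They leave open whether their rank condition would be enough by itself.

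Their model contains information that their method does not use. The environment is the same at every step, while the behavior policy may change. We show that these changes can replace both the rewards and the history as sources of identification, even though the policies are unknown and act on a hidden variable.

- **Reward distinctness can be relaxed.** Under the rank condition of Nair and Jiang, it suffices that each pair of states be separated either by rewards or by changes in the policy (Theorem 2). One change, followed by a stationary stretch, gives a closed-form estimator (Proposition 1).
- **The history condition can be removed as well.** For almost every behavior policy and every recurrent POMDP, full rank of the future at one sufficiently late step identifies the value of every evaluation policy (Theorem 3). This is our main result.
- **The remaining hypotheses are needed** (Proposition 2). In particular, the rank condition of Nair and Jiang does not suffice for all behavior policies, although over long horizons it suffices for almost all of them.

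## 2 Related Work

**OPE in confounded POMDPs.** Later work develops the two-proxy approach through bridge functions (Shi et al., 2022; Miao et al., 2022; Hong et al., 2023; Bennett and Kallus, 2024). Kuang et al. (2025) give tabular error bounds under rank conditions. These methods need a pair of negative controls at every step, one of them an outcome unaffected by the current action. We need no such pair. Several of these papers allow continuous spaces or time-varying environments, whereas we keep the finite, time-homogeneous model of Nair and Jiang.

**Futures without confounding.** Uehara et al. (2023) and Zhang and Jiang (2025) use multi-step futures for OPE. Shaw et al. (2026) and Zhang et al. (2026) use them to recover parameters. In these works the behavior policy does not see the hidden state. Our first counterexample uses a change of basis among states with equal observation laws, a device also used by Shaw et al.

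**Causal effect identification.** Proxy methods rest on bridge equations (Miao et al., 2018) or on three-way decompositions (Kruskal, 1977; Kuroki and Pearl, 2014). Guo et al. (2025) compare the two. It is known from Kruskal's theorem that the third view need only separate states pairwise, and we claim no novelty for that part of Theorem 2.

**Identification from heterogeneity.** Variation across times, domains or agents has been used for source separation (Pham and Cardoso, 2001), for transferring causal effects (Iglesias-Alonso et al., 2025), and for recovering unrecorded actions (Schur, 2026). Our counting argument is in the spirit of Sontag (2002), who shows that $2r+1$ generic experiments suffice for an analytic system with $r$ parameters. His experiments are known to the analyst. Ours are not, so every step brings new unknowns, which we must first eliminate.

## 3 Preliminaries

**POMDPs.** The hidden states $\mathcal U$, observations $\mathcal Z$, actions $\mathcal A\supseteq\{0,1\}$ and rewards $\mathcal R$ form finite sets, and $n=|\mathcal U|$. Time runs from $0$ to $H$, and $u_0\sim\mu$. The kernels $O(z|u)$, $R(r|u,a)$ and $T(u'|u,a)$ do not depend on time. Let $T_a$ be the column-stochastic transition matrix of action $a$. For an *output* $y=(z,r)$, put
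$$q_{a,y}(u)=O(z|u)R(r|u,a),\qquad K_{a,y}=T_a\operatorname{diag}(q_{a,y}).$$
Let $K_a$ be the vertical stack of the $K_{a,y}$ over $y$. For a *word* $w=(a_0,y_0,\dots,a_{k-1},y_{k-1})$ of length $k$, let $K_w=K_{a_{k-1},y_{k-1}}\cdots K_{a_0,y_0}$. Then $\mathbf 1^\top K_w\mu$ is the probability of the outputs in $w$ when we intervene with its actions. We write $\mathbf e_u$ for a coordinate vector and $A^+$ for a pseudoinverse.

**Policies.** The behavior policy $\pi_b^{(t)}(a|u)$ may depend on $t$. Put $\Pi_{t,a}=\operatorname{diag}(\pi_b^{(t)}(a|\cdot))$, and let $p_t=(\pi_b^{(t)}(a|u))_{u,\,a\ne0}$ be its free coordinates. "Almost every" refers to Lebesgue measure on these coordinates. The evaluation policy $\pi_e$ may depend on the whole observable history. The two policies induce laws $P^b$ and $P^e$.

Let $\mathcal H_t$ be the set of words of length $t$. If a preliminary observation $z_{-1}$ is available, independent of the trajectory given $u_0$, we include it in each history. The vectors $x_t(h)=P^b(U_t,h)\in\mathbb R^n$, for $h\in\mathcal H_t$, satisfy
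$$x_{t+1}(h,a,y)=K_{a,y}\Pi_{t,a}x_t(h).\tag{1}$$
They form the columns of a matrix $X_t$. Let $\mathcal F_t$ be the set of futures $(y_t,a_{t+1},y_{t+1},\dots,a_H,y_H)$, and let $\mathcal F^o_t$ be the same with rewards omitted.

**Problem.** A *model* is a POMDP together with a behavior policy. We say that values are *identified* in a class of models if every member with the true law of observable trajectories also has the true probabilities $\mathbf 1^\top K_w\mu$ for $|w|\le H+1$. These probabilities determine $P^e(r_t)$ and $v_H(\pi_e)=\mathbb E^e\sum_{t\le H}r_t$ for every $\pi_e$. Identification *through step $L$* restricts this to $|w|\le L+1$.

### 3.1 Histories, Futures and Rewards

We first recall the result that we improve. Fix $L\le H$.

**Assumption A.** $\operatorname{rank}P^b(\mathcal F^o_t,a_t=a,\mathcal H_t)=n$ for all $t\le L$ and all $a$.

**Assumption B.** For each $a$ there is an $r$ such that the numbers $R(r|u,a)$, $u\in\mathcal U$, are distinct.

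**Theorem 1** (Nair and Jiang, 2021, Theorem 4). *Let $L=H$. Values are identified among the models satisfying Assumptions A and B.*

We have stated their rank condition with joint probabilities and slightly longer histories, which only weakens it. We also allow $L<H$, since the future at step $H$ is a single observation. The matrix in Assumption A factors as
$$P^b(\mathcal F^o_t,a_t=a,\mathcal H_t)=F^o_{t,a}\Pi_{t,a}X_t,\qquad F^o_{t,a}=P^b(\mathcal F^o_t\mid a_t=a,U_t).\tag{2}$$
Thus it demands full rank of both the future factor $F^o_{t,a}$ and the history factor $X_t$.

## 4 Relaxing Reward Distinctness

### 4.1 One Change of Policy

The simplest case shows why a changing policy helps. Suppose it is known that $\pi_b^{(t)}$ is the same for $i+1\le t\le i+k+1$, where $i+k+1\le H$. For $t\in\{i,i+1\}$, let $A_{t,a}$ be the matrix $P^b(\mathcal F_t,a_t=a,\mathcal H_t)$ with futures cut off after step $t+k$.

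**Proposition 1.** *Suppose that all $A_{t,a}$ have rank $n$ and that the numbers*
$$\kappa(u)=\frac{\pi_b^{(i)}(1|u)\,\pi_b^{(i+1)}(0|u)}{\pi_b^{(i)}(0|u)\,\pi_b^{(i+1)}(1|u)}$$
*are distinct. Then $\mu$ and all $K_{a,y}$ can be computed, up to relabeling of states, by pseudoinverses and one eigendecomposition. The plug-in value estimate from $m$ independent trajectories has error $O_P(m^{-1/2})$.*

*Proof.* We have $A_{t,a}=W_a\Pi_{t,a}X_t$, where the column-stochastic future matrix $W_a$ is the same at both steps. Hence
$$A_{i,1}A_{i,0}^+A_{i+1,0}A_{i+1,1}^+=W_1\operatorname{diag}(\kappa)W_1^+.$$
The eigenvectors with nonzero eigenvalues, scaled to sum to one, are the columns of $W_1$. Scaling the columns of $A_{i,a}A_{i,1}^+W_1$ in the same way gives $W_a$. Next, $\Pi_{t,a}X_t=W_a^+A_{t,a}$, and summing over $a$ gives $X_t$.

Equation (1) at $t=i$ now determines each $K_{a,y}$. The stack $K_a$ is injective, because $W_a$ factors through it. So (1) can be solved backward as $x_t(h)=\sum_aK_a^+(x_{t+1}(h,a,y))_y$, which gives $\mu$.

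For estimation, apply these steps to the best rank-$n$ approximations of the empirical matrices. Every step is smooth near the true matrices, so the $O_P(m^{-1/2})$ error carries over. ∎

This is the diagonalization of Kuroki and Pearl (2014), with the change in action odds supplying the eigenvalues.

### 4.2 Drifting Policies

We now drop all knowledge of stationarity. For states $u,v$ and actions $a,\bar a$, the *odds ratio* at step $t$ is
$$\frac{\pi_b^{(t)}(a|u)\,\pi_b^{(t)}(\bar a|v)}{\pi_b^{(t)}(\bar a|u)\,\pi_b^{(t)}(a|v)}.\tag{3}$$

**Assumption C.** Each pair of states $u\ne v$ satisfies at least one of the following.

1. $R(\cdot|u,a)\ne R(\cdot|v,a)$ for some $a$.
2. $L\ge22|\mathcal A|n^4$, and for each $t<L$ some odds ratio (3) is transcendental over $\mathbb Q(p_{t+1},\dots,p_{L-1})$.

Assumption B implies the first alternative for every pair. For large $L$, almost every policy satisfies the second for every pair. Much less variation is enough, because only countably many values are excluded at each step. For example, take an $\epsilon_t$-greedy policy whose rates are drawn once, independently, from a continuous law. Almost surely it separates all pairs of states with different greedy actions.

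**Theorem 2.** *Under Assumptions A and C, values are identified through step $L$ among all models with at most $n$ hidden states.*

Any competitor satisfying Assumption A has exactly $n$ states, so Theorem 2 contains Theorem 1. The proof is in Appendix B.

## 5 Multi-Step Futures Alone

We next remove the condition on $X_t$. Put $F_a=P^b(\mathcal F_L\mid a_L=a,U_L)$. Its columns are defined by the kernels and the later policies, even for state-action pairs of probability zero.

**Assumption D.** $F_a$ has full column rank for every $a$.

By (2), this is implied by Assumption A at the single step $L$. For the next assumption, draw an edge $u\to u'$ whenever $T(u'|u,a)>0$ for some $a$.

**Assumption E** (recurrence). Every edge lies on a cycle, and every state can be reached from the support of $\mu$ in exactly $n^2$ steps.

This holds for every $\mu$ if the graph is strongly connected and aperiodic, by Wielandt's bound. If $\mu$ has full support, it also allows periodic chains and several closed classes.

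**Theorem 3.** *Fix $\mathcal A,\mathcal Z,\mathcal R$ and integers $n\le N$ and $H\ge L\ge22|\mathcal A|N^4$. There is a nonzero polynomial $Q$ in $(p_0,\dots,p_H)$ with the following property. If the true model has $n$ states, satisfies Assumptions D and E, and has $Q(p_0,\dots,p_H)\ne0$, then values are identified among all models with at most $N$ states that satisfy Assumption D.*

**Remark 1** (scope). The polynomial $Q$ does not depend on the POMDP, so structured environments are covered. Competing models may have any behavior policy and need not be recurrent. No observation $z_{-1}$ is needed, and the horizon bound does not involve $|\mathcal Z|$ or $|\mathcal R|$.

**Remark 2** (when Assumption D holds). Assumption D requires every $K_a$ to be injective. Conversely, if every $K_a$ is injective and $H\ge L+n$, it holds for almost every policy (Appendix C.3). Invertible transition matrices therefore suffice, whatever $O$ and $R$ are.

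Invertibility is not necessary. Take three states with $z=r=\mathbf 1\{u=3\}$ and two distinct positive distributions $\alpha,\beta$. Let $T_0$ have columns $(\alpha,\beta,\alpha)$ and $T_1$ have columns $(\beta,\alpha,\beta)$. The observation matrix has rank two, $X_t$ has rank at most two for $t\ge1$, and states 1 and 2 have the same rewards. Yet both $K_a$ are injective, and Theorem 3 applies.

The full proof of Theorem 3 is in Appendices A and C. We outline it here.

*Proof sketch.* Take a second model with the same observable law. There are matrices $G_t$ with $x'_t(h)=G_tx_t(h)$, and they obey a backward recursion
$$G_t=\sum_a\Phi_a(G_{t+1})\Pi_{t,a}$$
with fixed linear maps $\Phi_a$. The second model's policy does not appear in this recursion. Only $O(|\mathcal A|N^2)$ other numbers enter, so there is a long stretch of time on which the true policies are algebraically independent of them.

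On that stretch, the constraints imposed by the data become polynomial identities in the policy. We may then substitute deterministic policies, which are interventions. Recurrence and the Cayley–Hamilton theorem show that no intervention can detect the differences between the maps $\Phi_a$. It follows that both models give the same interventional probabilities.

### 5.1 Estimation

Define the *margin* of a model as $\min_a\min_{\|x\|_2=1}\|F_ax\|_2$. Given $m$ independent trajectories, consider the models with at most $N$ states whose observable law is within $\ell_1$ distance $m^{-1/2}\log m$ of the empirical law. Choose one of largest margin, and let $\hat v_H(\pi_e)$ be the value of $\pi_e$ in it. If there is no such model, return zero.

**Corollary 1.** *Under the hypotheses of Theorem 3, there is an $\eta>0$, depending on the true model, such that $\sup_{\pi_e}|\hat v_H(\pi_e)-v_H(\pi_e)|=O_P(m^{-\eta})$.*

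The proof is in Appendix C.3.

## 6 Necessity of the Assumptions

Theorem 3 has three hypotheses that Theorem 1 does not: a generic policy, recurrence and a long horizon. None of them can be deleted, and neither can Assumption D.

**Proposition 2.** *In each case below, there are a true model and a competitor with the same observable law but different $P^e(r_t)$, for some $\pi_e$ and some $t\le1$.*

1. *The policy is stationary and $L<H$ is arbitrary. Both models have three states and satisfy Assumptions A, D and E.*
2. *The true policy is any strictly positive one and $H$ is arbitrary. Both models have two states and satisfy Assumption E, and Assumption D fails for just one action.*
3. *The true policy is any strictly positive one and $L<H$ is arbitrary. Both models have at most three states and satisfy Assumption D, but the true model has a transient state.*
4. *The true policy is any one outside a null set and $H<n-1$. Both models have $n$ states and satisfy Assumptions D and E.*

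The constructions are in Appendix D.

## 7 Conclusion and Future Work

In a recurrent confounded POMDP observed over a long horizon, full-rank futures identify all policy values for almost every behavior policy. Changes in that policy do the work previously assigned to histories and rewards.

Two questions remain open. The required horizon lies between linear and quartic in the number of states, and we do not know its true order. Our general estimator also solves a nonconvex problem and has an unspecified exponent. We have a closed form and a parametric rate only in the setting of Proposition 1.

## Appendix A: Comparing Two Models

Primes denote a second model with the same observable law. In this appendix both models satisfy Assumption D, and $n,n'\le N$. Since $F_a$ factors through $K_a$, the stacks $K_a$ and $K'_a$ are injective.

### A.1 The backward recursion

For each $a$, choose a set $Y_a$ of at most $2N$ outputs whose pairs $(q_{a,y},q'_{a,y})$ span all such pairs. Every pair $(K_{a,y},K'_{a,y})$ is then a linear combination of those with $y\in Y_a$. In particular, both stacks remain injective when restricted to $Y_a$.

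Let $\Lambda_{a,y}$, $y\in Y_a$, be the blocks of the pseudoinverse of the restricted primed stack, so that $\sum_{y\in Y_a}\Lambda_{a,y}K'_{a,y}=I$. Let $J=I-\mathbf e_1\mathbf 1^\top\in\mathbb R^{n'\times n'}$. For $G\in\mathbb R^{n'\times n}$, define
$$\Phi_a(G)=J\sum_{y\in Y_a}\Lambda_{a,y}GK_{a,y}+\mathbf e_1\mathbf 1^\top GT_a,\qquad
\operatorname{Res}_{a,y}(G)=K'_{a,y}\Phi_a(G)-GK_{a,y}.$$
Since $\mathbf 1^\top J=0$,
$$\mathbf 1^\top\Phi_a(G)=\mathbf 1^\top GT_a.\tag{4}$$
Moreover,
$$K'_{a,y}x'=GK_{a,y}x\ \text{ for all }y\quad\Longrightarrow\quad x'=\Phi_a(G)x.\tag{5}$$
Indeed, summing the hypothesis over $y$ gives $\mathbf 1^\top x'=\mathbf 1^\top GT_ax$, so $\Phi_a(G)x=Jx'+\mathbf e_1\mathbf 1^\top x'=x'$.

Any real vector $p$ of policy coordinates defines diagonal matrices $\Pi_a(p)$ that sum to $I$. Put $\Psi_p(G)=\sum_a\Phi_a(G)\Pi_a(p)$, and define
$$G_L=J\sum_a(F'_a)^+F_a\Pi_{L,a}+\mathbf e_1\mathbf 1^\top,\qquad G_t=\Psi_{p_t}(G_{t+1})\quad(t<L).$$

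**Lemma 1.** *For $t\le L$, we have $\mathbf 1^\top G_t=\mathbf 1^\top$ and $X'_t=G_tX_t$. For $t<L$ and all $a,y$,*
$$\Pi'_{t,a}X'_t=\Phi_a(G_{t+1})\Pi_{t,a}X_t,\qquad\operatorname{Res}_{a,y}(G_{t+1})\Pi_{t,a}X_t=0.\tag{6}$$

*Proof.* The column sums follow from (4). Equality of the observable laws gives $F'_a\Pi'_{L,a}X'_L=F_a\Pi_{L,a}X_L$ and $\mathbf 1^\top X'_L=\mathbf 1^\top X_L$. Hence $G_LX_L=JX'_L+\mathbf e_1\mathbf 1^\top X'_L=X'_L$.

Suppose $X'_{t+1}=G_{t+1}X_{t+1}$. By (1), $K'_{a,y}\Pi'_{t,a}X'_t=G_{t+1}K_{a,y}\Pi_{t,a}X_t$ for all $y$. Now (5) gives the first identity in (6), and substituting it back gives the second. Summing the first over $a$ gives $X'_t=G_tX_t$. ∎

### A.2 Counting parameters

Let $\xi$ list the entries of $G_L$, of all $T_a$ and $T'_a$, and of all $q_{a,y}$ and $q'_{a,y}$ with $y\in Y_a$. Its length is at most $d=6|\mathcal A|N^2+N^2$. The maps $\Phi_a$ have coefficients in $\mathbb Q(\xi)$, and so do the maps $\operatorname{Res}_{a,y}$ with $y\in Y_a$. Put $\mathbb F_t=\mathbb Q(p_t,\dots,p_{L-1})$, with $\mathbb F_L=\mathbb Q$. Then $G_t$ has entries in $\mathbb F_t(\xi)$.

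**Lemma 2.** *If $L\ge22|\mathcal A|N^4$, there is an $s\in[4N^2,L]$ with the following property. For every $t\in[s-3N^2,s]$, elements of $\mathbb F_{s-3N^2}$ that are algebraically independent over $\mathbb F_t$ remain so over $\mathbb F_t(\xi)$.*

*Proof.* The transcendence degree $d_t$ of $\mathbb F_t(\xi)$ over $\mathbb F_t$ is nondecreasing in $t$ and lies in $\{0,\dots,d\}$. Consider the $d+2$ times $L-3N^2j$ for $0\le j\le d+1$. They are all at least $N^2$, because $d+1\le7|\mathcal A|N^2$. Two consecutive ones, $s-3N^2$ and $s$, have equal $d_t$. So $\xi$ has transcendence degree $d_s$ over every field between $\mathbb F_s$ and $\mathbb F_{s-3N^2}$.

Let $\zeta$ be a tuple of $k$ elements as in the statement. Adjoining $\zeta$ first shows that $\mathbb F_t(\zeta,\xi)$ has transcendence degree $k+d_s$ over $\mathbb F_t$. Adjoining $\xi$ first then shows that it has transcendence degree $k$ over $\mathbb F_t(\xi)$. ∎

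### A.3 A criterion for equal values

Call $\delta\in\mathbb R^{n'}$ *invisible* if $\mathbf 1^\top K'_w\delta=0$ for every word $w$, including the empty word. The invisible vectors form a subspace that every $K'_{a,y}$ preserves.

**Lemma 3.** *Let $2N\le s\le L$. Suppose that, for all $t<s$ and all $a,\bar a,y$, we have $\operatorname{Res}_{a,y}(G_{t+1})=0$ and the columns of $(\Phi_a-\Phi_{\bar a})(G_{t+1})$ are invisible. Then $\mathbf 1^\top K'_w\mu'=\mathbf 1^\top K_w\mu$ for every word $w$.*

*Proof.* The matrix $G_t-\Phi_a(G_{t+1})=\sum_{\bar a}(\Phi_{\bar a}-\Phi_a)(G_{t+1})\Pi_{t,\bar a}$ has invisible columns. Therefore so does $K'_{a,y}G_t-G_{t+1}K_{a,y}$. Lemma 1 gives $\mu'=G_0\mu$. By induction, $K'_w\mu'-G_kK_w\mu$ is invisible whenever $|w|=k\le s$. Applying $\mathbf 1^\top$ proves the claim for these words.

Longer words follow by the usual argument for automata (Paz, 1971). The spans of $\{(K_w\mu,K'_w\mu'):|w|\le k\}$ increase with $k$ and stay constant once two consecutive spans agree. Their dimension is at most $2N$, so words of length at most $2N$ span all the pairs. ∎

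## Appendix B: Proof of Theorem 2

Take a competitor with $n'\le n$, and set $N=n$. The rank in Assumption A depends only on the observable law. So $n'=n$, and all factors in (2) have rank $n$ in both models. Appendix A therefore applies, and each $G_t$ is invertible.

Put $M_{t,a}=\Pi'_{t,a}G_t\Pi_{t,a}^{-1}$. This matrix has the same nonzero positions as $G_t$. Since $X_t$ has full row rank, (6) gives
$$M_{t,a}=\Phi_a(G_{t+1}),\qquad\operatorname{Res}_{a,y}(G_{t+1})=0\qquad(t<L).\tag{7}$$

Let $D_{a,r}=\operatorname{diag}(R(r|\cdot,a))$. Given $(u_t,a_t)$, the reward $r_t$ is independent of the history and of the future in $\mathcal F^o_t$. Equality of the observable laws therefore gives
$$(F^o_{t,a})'D'_{a,r}M_{t,a}=F^o_{t,a}D_{a,r}\qquad(t\le L).\tag{8}$$
Summing over $r$ gives $(F^o_{t,a})'M_{t,a}=F^o_{t,a}$, so the columns of $M_{t,a}$ sum to one. Substituting this into (8) and using injectivity gives $D'_{a,r}M_{t,a}=M_{t,a}D_{a,r}$. We draw two conclusions.

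(a) If a row of $G_t$ is nonzero in columns $u$ and $v$, then $u$ and $v$ have the same reward law under every action.

(b) If no row of $G_t$ has two nonzero entries, then $G_t$ is a permutation matrix and $M_{t,a}=G_t$ for all $a$. This follows from invertibility and the column sums.

**All pairs separated by rewards.** By (a) and (b), $M_{t,a}=G_t$ for all $t\le L$. Then (7) gives $K'_{a,y}G_t=G_{t+1}K_{a,y}$ for $t<L$. Marginalizing the future in (8) to $z_L$ gives $\mathbf 1^\top K'_{a,y}G_L=\mathbf 1^\top K_{a,y}$. Together with $\mu'=G_0\mu$, these identities prove identification through step $L$.

**Some pair not separated by rewards.** Now $L\ge22|\mathcal A|n^4$. Take $s$ from Lemma 2, and let $s-3n^2\le t<s$. Suppose row $i$ of $G_t$ is nonzero in columns $u\ne v$. Each odds ratio (3) then equals
$$\frac{M_{t,\bar a}(i,u)\,M_{t,a}(i,v)}{M_{t,a}(i,u)\,M_{t,\bar a}(i,v)},$$
which lies in $\mathbb F_{t+1}(\xi)$ by (7). By (a) and Assumption C, one of these ratios is transcendental over $\mathbb F_{t+1}$. This contradicts Lemma 2.

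So (b) applies, and $G_t=\Phi_a(G_{t+1})$ for all $a$ and all these $t$. Hence $(\Phi_a-\Phi_0)\Phi_0^k(G_s)=0$ for $k<n^2$. The map $\Phi_0$ acts on a space of dimension $n^2$, so the Cayley–Hamilton theorem extends this to all $k$. Downward induction now gives $G_t=\Phi_0^{s-t}(G_s)=\Phi_a(G_{t+1})$ for every $t<s$ and every $a$. Lemma 3 finishes the proof. ∎

## Appendix C: Proofs for Section 5

### C.1 Two lemmas

In this subsection the true model satisfies Assumption E, and we keep the notation of Appendix A. Without a history condition, we cannot cancel $X_t$ in (6). The next lemma replaces that step.

**Lemma 4.** *Let $\ell=n^2+n$. Let $\mathbb F\subseteq\mathbb R$ be a field containing the entries of $\xi$ and of a row vector $c$. Suppose that the coordinates of $p_{t-\ell},\dots,p_t$ are algebraically independent over $\mathbb F$, and that $P^b(U_{t-\ell})$ has full support. If $c\,\Pi_{t,a}X_t=0$ for some $a$, then $c=0$.*

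*Proof.* Renumber the steps $t-\ell,\dots,t$ as $0,\dots,\ell$, and let $x>0$ be the state distribution at the new step $0$. Suppose $c\ne0$. Let $S_\ell$ be its support. For every integer $j<\ell$, let $S_j$ be the set of predecessors of states in $S_{j+1}$. These sets are nonempty, since every state lies on a cycle.

*Step 1: for $j<n$, all successors of states in $S_j$ lie in $S_{j+1}$.* By taking unions, it suffices to treat $S_\ell=\{u\}$. Let $u$ lie on a cycle of length $\nu\le n$. The chain $S_\ell\subseteq S_{\ell-\nu}\subseteq S_{\ell-2\nu}\subseteq\cdots$ is constant after at most $n-1$ inclusions. So $S_j=S_{j+\nu}$ for all $j\le\ell-n\nu$, and in particular for all $j\le n$.

Let $v\in S_j$, and let the edge $v\to v'$ lie on a cycle of length $\nu'$. There is a walk of length $\nu\nu'-1$ from $v'$ to $v$. Hence $v'\in S_{j+1-\nu\nu'}=S_{j+1}$.

*Step 2: linear equations for $x$.* Put $\bar T_j=\sum_{\bar a}T_{\bar a}\Pi_{j,\bar a}$ and $g_j=c\,\Pi_{\ell,a}\bar T_{\ell-1}\cdots\bar T_j$. For $0\le k<n$ and $y_0,\dots,y_{k-1}\in Y_0$, consider the row vector
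$$\rho=g_{k+1}\,T_1\Pi_{k,1}\,K_{0,y_{k-1}}\Pi_{k-1,0}\cdots K_{0,y_0}\Pi_{0,0}.\tag{9}$$
Sum the hypothesis over the histories that take action $0$ at steps $0,\dots,k-1$ with these outputs, and action $1$ at step $k$. This gives $\rho x=0$.

Each $\rho$ is supported on $S_0$, and its entries are polynomials over $\mathbb F$ in the policy coordinates. It suffices to find $|S_0|$ such rows whose determinant on the columns $S_0$ is a nonzero polynomial. By algebraic independence, that determinant is nonzero at the true policy. Then $x$ vanishes on $S_0$, a contradiction.

*Step 3: a nonzero determinant.* We may substitute any real values for the coordinates. Choose $\Pi_{\ell,a}=\operatorname{diag}(c)$, and use the uniform policy at steps $n,\dots,\ell-1$. Then $g_n$ is nonnegative with support $S_n$. For $k<n$, choose a state $v_k\in S_k$ and set
$$\Pi_{k,1}=\epsilon\,\mathbf e_{v_k}\mathbf e_{v_k}^\top,\qquad\Pi_{k,0}=I-\Pi_{k,1},$$
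with zero for the other actions. As $\epsilon\to0$,
$$\rho/\epsilon\ \longrightarrow\ \big(g_nT_0^{\,n-k-1}T_1\mathbf e_{v_k}\big)\ \mathbf e_{v_k}^\top K_{0,y_{k-1}}\cdots K_{0,y_0}.$$
The scalar factor is positive by Step 1.

Fix $k$, and let $v_k$ and the outputs vary. The limit rows then span $\mathbb R^{S_0}$. To see this, let $f$ be supported on $S_0$ and annihilated by all of them. By Step 1, each vector $K_{0,y_{k-1}}\cdots K_{0,y_0}f$ is supported on $S_k$, so it is zero. Applying injectivity of the stack $(K_{0,y})_{y\in Y_0}$ a total of $k$ times gives $f=0$.

For $k=0,\dots,|S_0|-1$ in turn, we can therefore choose $v_k$ and a string of outputs whose limit row is independent of the earlier ones. The determinant of the corresponding rows (9) is nonzero for small $\epsilon\ne0$. ∎

**Lemma 5.** *Let $\mathcal G$ be a linear space of $n'\times n$ matrices. Suppose that $\Psi_p$ preserves $\mathcal G$ for every real $p$, and that every $\operatorname{Res}_{a,y}$ vanishes on $\mathcal G$. If $G\in\mathcal G$ and $\mathbf 1^\top G=\mathbf 1^\top$, then the columns of $(\Phi_a-\Phi_{\bar a})(G)$ are invisible.*

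*Proof.* Each $\Phi_a$ preserves $\mathcal G$, since it equals $\Psi_p$ for the policy that always takes $a$. Fix $u$, and put $\delta=(\Phi_a-\Phi_{\bar a})(G)\mathbf e_u$. If $p$ takes $a$ at $u$ and $\bar a$ elsewhere, then
$$B_0:=\delta\mathbf e_u^\top=\Psi_p(G)-\Phi_{\bar a}(G)\in\mathcal G.$$
By (4), $\mathbf 1^\top B_0=0$.

For an action sequence $\mathbf a=(a_0,\dots,a_{k-1})$, put $T_{\mathbf a}=T_{a_{k-1}}\cdots T_{a_0}$ and $\Phi_{\mathbf a}=\Phi_{a_0}\circ\cdots\circ\Phi_{a_{k-1}}$. By recurrence, every action sequence is a prefix of a nonempty one with $T_{\mathbf a}(u,u)>0$. It suffices to prove $\mathbf 1^\top K'_w\delta=0$ for words $w$ with such an action sequence $\mathbf a$. Their prefixes follow by summing over the later outputs.

Since the residuals vanish, every $B\in\mathcal G$ satisfies
$$K'_w\Phi_{\mathbf a}(B)=BK_w,\qquad T'_{\mathbf a}\Phi_{\mathbf a}(B)=BT_{\mathbf a}.$$
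Put $B_j=\Phi_{\mathbf a}^j(B_0)$. By (4), $\mathbf 1^\top B_j=0$ for all $j$. For $0\le i<n'$, it follows that
$$\mathbf 1^\top K'_w(T'_{\mathbf a})^iB_{n'}=\mathbf 1^\top K'_wB_{n'-i}T_{\mathbf a}^i=\mathbf 1^\top B_{n'-i-1}K_wT_{\mathbf a}^i=0.$$
By the Cayley–Hamilton theorem for $T'_{\mathbf a}$, the left side also vanishes at $i=n'$. Thus
$$0=\mathbf 1^\top K'_wB_0T_{\mathbf a}^{n'}=(\mathbf 1^\top K'_w\delta)\ \mathbf e_u^\top T_{\mathbf a}^{n'}.$$
The $u$-th entry of $\mathbf e_u^\top T_{\mathbf a}^{n'}$ is positive, so $\mathbf 1^\top K'_w\delta=0$. ∎

### C.2 Proof of Theorem 3

First suppose that all policy coordinates are algebraically independent over $\mathbb Q$. The policy is then strictly positive. By Assumption E, $P^b(U_t)$ has full support at $t=n^2$. It keeps full support afterward, because every state has a predecessor.

Take a competitor, and choose $s$ by Lemma 2. Let $s-N^2\le t<s$ and $y\in Y_a$, and let $c$ be a row of $\operatorname{Res}_{a,y}(G_{t+1})$. Its entries lie in $\mathbb F_{t+1}(\xi)$, and $c\,\Pi_{t,a}X_t=0$ by (6). Since $\ell=n^2+n\le2N^2$, we have $t-\ell\ge s-3N^2\ge n^2$. By Lemma 2, the coordinates of $p_{t-\ell},\dots,p_t$ are algebraically independent over $\mathbb F_{t+1}(\xi)$. Lemma 4 gives $c=0$. We have shown that
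$$\operatorname{Res}_{a,y}\big(\Psi_{p_{s-k}}\cdots\Psi_{p_{s-1}}(G_s)\big)=0\qquad(0\le k<N^2,\ y\in Y_a).\tag{10}$$

The left side is a polynomial in $p_{s-k},\dots,p_{s-1}$ with coefficients in $\mathbb F_s(\xi)$. By Lemma 2 it is the zero polynomial. So (10) holds for arbitrary real values of these coordinates. By the choice of $Y_a$, it also holds for every output $y$.

Let $\mathcal G_k$ be the span of the images of $G_s$ under products of at most $k$ maps $\Psi_p$. These spaces are nonzero and have dimension at most $N^2$. They increase with $k$ and stay constant once two consecutive ones agree. Hence $\mathcal G=\mathcal G_{N^2-1}$ is preserved by every $\Psi_p$. It contains $G_t$ for all $t\le s$, and all residuals vanish on it by (10). Lemma 5 now supplies the hypotheses of Lemma 3, so values are identified.

Finally, consider the set of policies for which the conclusion fails for some POMDP and some competitor. Equality of observable laws, Assumptions D and E, and failure of the conclusion are all Boolean combinations of polynomial conditions. By the Tarski–Seidenberg theorem, this set is semialgebraic. It contains no point with algebraically independent coordinates, and such points are dense, so it has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Chapter 2). We take this polynomial as $Q$. ∎

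### C.3 Proofs of Remark 2 and Corollary 1

For Remark 2, suppose every $K_a$ is injective. Apply Step 3 of Lemma 4 to the steps $L+1,\dots,L+n$, with $S_j=\mathcal U$, with $g_j=\mathbf 1^\top$, and with all outputs allowed. The rows (9) are then probabilities of observable future events given $u_{L+1}$. Outside the zero set of a nonzero polynomial, $n$ of them are independent. For such policies, $F_ax=0$ forces $K_{a,y}x=0$ for all $y$, and so $x=0$.

For Corollary 1, we use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^k\le C|f|$ for some integer $k\ge1$ and constant $C$.

Let $\gamma>0$ be the true margin. For each $n'\le N$, the $n'$-state models of margin at least $\gamma$ form a compact semialgebraic set. On it, let $f$ be the $\ell_1$ distance to the true observable law, and let
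$$g=\sum_{|w|=H+1}\big|\mathbf 1^\top K'_w\mu'-\mathbf 1^\top K_w\mu\big|.$$
By Theorem 3, $g$ vanishes wherever $f$ does. With probability tending to one, the true model is feasible for the estimator. The selected model then has margin at least $\gamma$ and satisfies $f\le2m^{-1/2}\log m$. Every value error is at most $(H+1)\max_{r\in\mathcal R}|r|\cdot g$, which proves the corollary. ∎

## Appendix D: Proof of Proposition 2

All four constructions use two actions.

**1. A stationary policy.** Let $\mu$ be uniform on $\{1,2,3\}$, and let $z=r=\mathbf 1\{u=3\}$. Both actions have transition matrix $T=\frac12C+\frac16\mathbf 1\mathbf 1^\top$, where $C$ is the cycle $1\to2\to3\to1$. Let $\pi_b(1|\cdot)=(\frac34,\frac14,\frac12)$, and let $z_{-1}$ take three values with $P^b(U_0,Z_{-1})=T/3$. The matrix $T$ is positive and invertible, and the law of $(z,a)$ given $u$ has rank three. So Assumptions A, D and E hold for every $L<H$.

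Let $G$ fix $\mathbf e_1+\mathbf e_2$ and $\mathbf e_3$, and multiply $\mathbf e_1-\mathbf e_2$ by $1/\lambda$. Keep $\mu$, $O$ and $R$, and set
$$\pi'_b(a|\cdot)=\pi_b(a|\cdot)G^{-1},\qquad T'_a=GT\Pi_aG^{-1}(\Pi'_a)^{-1},\qquad (P^b)'(U_0,Z_{-1})=GT/3.$$
For $\lambda$ near one, these are positive and correctly normalized. The matrix $G$ commutes with each $\operatorname{diag}(q_{a,y})$, so $K'_{a,y}\Pi'_a=GK_{a,y}\Pi_aG^{-1}$. The observable laws therefore agree, and the competitor satisfies the same assumptions. Direct calculation gives
$$T'(3|1,1)=\frac{7-\lambda}{12(2+\lambda)},\qquad T'(3|2,1)=\frac{7+\lambda}{12(2-\lambda)},\qquad T'(3|3,1)=\frac16.$$
After the intervention $a_0=1$, the probability of $r_1=1$ is their average, $1/(4-\lambda^2)$. This varies with $\lambda$.

**2. Deficient futures.** Let the states be independent and uniform on $\{0,1\}$, with a constant observation and $r=au$. Then $F_1$ has rank two and $F_0$ has rank one. In the competitor, the states are independent with $\mu'(1)=\frac12+\epsilon$, and action $1$ has probability $\pi_b^{(t)}(1|u)/(2\mu'(u))$. This is a valid policy for small $\epsilon>0$. Each probability $P^b(u_t=u,a_t=1)$ is unchanged, and hence so is the observable law. The mean reward under action $1$ changes by $\epsilon$.

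**3. A transient state.** The true states are *active* and *stopped*. They are observed exactly, and each has initial probability $\frac12$. In the active state, action $0$ stays and pays zero, while action $1$ stops and pays a fair bit. The stopped state is absorbing and pays zero. Put $\sigma_t=\prod_{i<t}\pi_b^{(i)}(0|\text{active})$, and fix $0<\epsilon<\sigma_{H+1}/4$.

The competitor splits the active state into two states $+$ and $-$ with the same observation. They have initial probabilities $\frac14\pm\epsilon$ and pay $1$ and $0$, respectively, on stopping. At step $t$ they take action $1$ with probability $(\sigma_t-\sigma_{t+1})/(\sigma_t\pm4\epsilon)$. The policy in the stopped state is unchanged.

The two active states have masses $\sigma_t/4\pm\epsilon$ at step $t$. So in both models, stopping at step $t$ with a given reward has probability $(\sigma_t-\sigma_{t+1})/4$, and the observable laws agree. Assumption D holds in the true model because the state is observed. It holds in the competitor because $+$ and $-$ differ in their reward after action $1$, and in the law of the next action after action $0$. The mean reward under the intervention $a_0=1$ is $\frac14$ in the true model and $\frac14+\epsilon$ in the competitor.

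**4. A short horizon.** Let the states be independent and uniform on $n$ points, with a constant observation and rewards in $\{1,\dots,n\}$. Let the reward matrices $R_a=(R(r|u,a))_{r,u}$ be positive and invertible.

Since $H+2\le n$, the vectors $\mathbf 1$ and $\pi_b^{(t)}(1|\cdot)$, $t\le H$, are linearly independent for almost every policy. Choose a row vector $c$ that annihilates every $\pi_b^{(t)}(1|\cdot)$ and has $c\mathbf 1=1$. Replace $R_1$ by $R_1+\epsilon(\mathbf e_2-\mathbf e_1)c$, and keep everything else. For small $\epsilon>0$, the new matrix is positive, stochastic and invertible, so both models satisfy Assumptions D and E. The observable law is unchanged because $c\,\Pi_{t,1}\mu=0$. The mean reward under action $1$ changes by $\epsilon/n$. ∎
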